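# MINIMAX ESTIMATION OF A RESTRICTED MEAN UNDER A COVARIANCE BOUND: THE NORMAL RATE HOLDS FOR ALL CONVEX RESTRICTIONS IF AND ONLY IF $d=O(n)$

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y_i=\vartheta+X_i$, $i=1,\dots,n$, where $\vartheta$ lies in a known set $\Theta\subset\mathbb R^d$. The errors are independent, with a common unknown distribution that has mean zero and covariance at most the identity. For $d=n=1$ and a long interval $\Theta$, Melkman and Ritov (1987) showed that under mild further moment conditions the minimax risk agrees to second order with the normal risk found by Bickel (1981). They pointed out that the vector problem does not reduce to this one.

In the vector problem even the order of magnitude of the risk is in question. For normal errors and convex or star-shaped $\Theta$ it is determined by local metric entropy [Neykov (2023), Prasadan and Neykov (2024)]. Peng, Prasadan and Neykov (2026) proved that the same rate holds under the covariance bound alone, provided that $n$ exceeds a multiple of the largest local entropy of $\Theta$. For a convex body this means $n\gtrsim d$. Some condition on $n$ is to be expected, since with a single observation heavy tails change the rate for sparse vectors [Comminges, Collier, Ndaoud and Tsybakov (2021)]. But for sparse vectors, or an $\ell_1$ ball, coordinatewise medians of means come within a logarithmic factor of the normal rate once $n\gtrsim\log d$. This suggests that $n\gtrsim d$ is much more than is needed.

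We prove that it is exactly what is needed. The minimax risk is within a bounded factor of the normal minimax risk, uniformly over compact convex $\Theta$, if and only if $d/n$ is bounded. For all $n\le d$ the worst ratio of the two risks lies, up to constants, between two fixed positive powers of $d/n$ (Theorem 1). We also give a new upper bound for smaller samples. If $n\ge\sqrt d$ and $\Theta$ is bounded and star-shaped, the risk is at most a constant times the geometric mean of the normal risk and $d/n$ (Theorem 6).

The lower bound carries over to estimation of an unrestricted mean in a general norm, studied by Lugosi and Mendelson (2019) and Depersin and Lecué (2022), and for $\ell_p$ norms by Aden-Ali et al. (2026). Whenever $d/n\to\infty$ there are norms in which a covariance bound does not yield the Gaussian width rate (Corollary 8). The Gaussian width bounds of Bartl and Mendelson (2025) assume a fourth moment condition that our examples do not satisfy.

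Our starting point is Proposition 6 of Melkman and Ritov, whose unfavorable error either erases the mean or magnifies it. We erase all but a few coordinates of a codeword. This calls for codes of constant rate whose restrictions to very well mixing sets of bounded size have very low rate (Theorem 3). They are codes in the sense of Tanner (1981), in a range where counting constraints says nothing about the dimension. The closest construction known to us is that of Dinur, Liu and Zhang (2023), who put Reed–Solomon constraints on the coset complexes of Kaufman and Oppenheim (2018) and left the rate open for low local rate.

*Key words and phrases.* Minimax, restricted parameter space, heavy tails, Tanner codes.

**2. Main results.** Let $\mathbf K$ be the family of distributions on $\mathbb R^d$ with mean zero and covariance at most $I$, and put

$$R_n(\Theta)=\inf_\delta\sup\{E|\delta(Y_1,\dots,Y_n)-\vartheta|^2:\ \vartheta\in\Theta,\ K\in\mathbf K\}.$$

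For real $u>0$ let $N_u(\Theta)$ be the minimax risk based on one observation from $N(\vartheta,I/u)$. Thus $N_n$ is the minimax risk for $n$ observations with standard normal errors, and $N_n\le R_n\le d/n$. Let $\Lambda(n,d)$ be the supremum of $R_n(\Theta)/N_n(\Theta)$ over compact convex $\Theta\subset\mathbb R^d$ with more than one point. The letters $c,C$ denote positive constants, absolute unless otherwise indicated.

THEOREM 1. *Let $D=\max(1,d/n)$. For all $n,d\ge1$ and $\varepsilon>0$,*

$$cD^{1/1300}\le\Lambda(n,d)\le C_\varepsilon D^{1+\varepsilon}.$$

*If $n\ge\sqrt d$, the exponent $1+\varepsilon$ may be replaced by $\frac12+\varepsilon$. In particular, $\Lambda$ is bounded along a sequence of pairs $(n,d)$ if and only if $d/n$ is bounded.*

The proof follows Theorem 6. We first reduce the lower bound to a question about codes.

Let $F$ be a field of characteristic 2 with $Q$ elements, $Z$ a set with $\ell$ elements, and $\mathcal C$ a linear subspace of $F^Z$. Let $V=(z(x))_{x\in\mathcal X}$ be a random list of points of $Z$, indexed by a fixed finite set, and let $\Delta$ be a positive integer. We call $(\mathcal C,V)$ a $(\lambda,\Delta)$-*system* of length $\ell$ if

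(a) each $z(x)$ is uniform on $Z$;

(b) for every real function $\psi$ on $Z$, the variance of $|\mathcal X|^{-1}\sum_x\psi(z(x))$ is at most $\lambda\ell^{-1}\sum_z\psi(z)^2$;

(c) for every value of $V$, the restriction of $\mathcal C$ to $V$ has dimension at most $\Delta$;

(d) a nonzero element of $\mathcal C$ vanishes on at most half of $Z$.

PROPOSITION 2. *Suppose there is a $(\lambda,\Delta)$-system with $\ell\le d$ and $\dim\mathcal C>n\Delta$. Then there is a finite symmetric set $\Theta_0\subset\mathbb R^d$ with $R_n(\Theta_0)\ge1/(4\lambda)$, whose convex hull $\Theta_c$ and star hull $\Theta_*=[0,1]\Theta_0$ satisfy*

$$N_n(\Theta_c)\le C(\lambda^{-1}\Delta\log Q)^{1/2},\qquad N_n(\Theta_*)\le C\Delta\log Q.$$

PROOF. Passing to a subspace, assume $\dim\mathcal C=n\Delta+1$. Take orthonormal vectors $e_z\in\mathbb R^d$, $z\in Z$, and a nontrivial additive character $\chi:F\to\{\pm1\}$. Put $\rho=\lambda^{-1/2}$ and

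$$\vartheta_a=\rho\ell^{-1/2}\sum_z\chi(a(z))e_z,\qquad\Theta_0=\{\pm\vartheta_a:a\in\mathcal C\}.$$

When the parameter is $\vartheta_a$, let an observation be

$$Y=\rho\ell^{1/2}|\mathcal X|^{-1}\sum_x\chi(a(z(x)))e_{z(x)}.$$

By (a), $EY=\vartheta_a$. By (b), $\operatorname{Var}\langle v,Y\rangle\le\lambda\rho^2|v|^2=|v|^2$ for every $v$. So the error distribution is in $\mathbf K$.

Let $a$ be uniform on $\mathcal C$, and condition on the $n$ independent lists behind the sample. By (c), some nonzero $a_0\in\mathcal C$ vanishes on all of them. The average over $s\in F$ of $\sum_z\chi(sa_0(z))$ is the number of zeros of $a_0$. By (d) we may therefore replace $a_0$ by a multiple for which $\sum_z\chi(a_0(z))\le\ell/2$. Then

$$\langle\vartheta_a,\vartheta_{a+a_0}\rangle\le\rho^2/2,\qquad|\vartheta_a-\vartheta_{a+a_0}|\ge\rho.\tag{1}$$

The codewords $a$ and $a+a_0$ are equally likely and give the same sample. Hence the Bayes risk is at least $\rho^2/4$.

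For normal errors write $\bar Y=\vartheta+\xi/\sqrt n$, with $\xi$ standard normal. Least squares over either hull satisfies $|\hat\vartheta-\vartheta|^2\le2\langle\xi,\hat\vartheta-\vartheta\rangle/\sqrt n$. Also $\log|\Theta_0|\le3n\Delta\log Q$. For $\Theta_c$ use $E\langle\xi,\hat\vartheta\rangle\le\rho(2\log|\Theta_0|)^{1/2}$. For $\Theta_*$, the vector $\hat\vartheta-\vartheta$ lies in one of $|\Theta_0|$ fixed subspaces of dimension at most 2. So $n|\hat\vartheta-\vartheta|^2/4$ is at most the largest squared projection of $\xi$ on these subspaces, which has mean at most $2+2\log|\Theta_0|$. □

We therefore want $\lambda\Delta\log Q$ to be small while $\ell/n$ stays bounded as $n\to\infty$.

THEOREM 3. *Let $q\ge128$ be a power of 2, and put $Q=q^3$, $\lambda=25q^{-3/2}$ and $\Delta=2^{11}q$. For every $n\ge1$ there is a $(\lambda,\Delta)$-system over the field with $Q$ elements such that $\dim\mathcal C>n\Delta$ and $\ell\le q^{321}n$.*

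PROOF. We give the construction here and defer two lemmas to the Appendix.

Let $\kappa\ge1$ be prime to 3, and let $f\in\mathbb F_q[t]$ be the minimal polynomial of a generator of $\mathbb F_{q^\kappa}^\times$. For a commutative $F$-algebra $S$ put $S_f=S[t]/(f)$. Let $\sigma$ be the ring endomorphism of $S[t]$, and of $S_f$, that fixes $t$ and raises the elements of $S$ to the power $q$. It acts on matrices entrywise. Since $\kappa$ is prime to 3, $F_f$ is a field with $Q^\kappa$ elements. On $F[t]$ and $F_f$ we have $\sigma^3=\mathrm{id}$. Put $G=SL_6(F_f)$.

Regard a $6\times6$ matrix as an array of $2\times2$ blocks with indices in $\mathbb Z/3$. Let $E_{ij}(A)$ have $A$ in block $(i,j)$ and zeros elsewhere. With $A,A',A''$ ranging over the $2\times2$ matrices over $S$, define unipotent subgroups of $SL_6(S[t])$ by

$$B_i(S)=\{1+tE_{i,i+1}(A)\},$$

$$\Gamma_i(S)=\{1+tE_{i+1,i+2}(A)+tE_{i+2,i}(A')+t^2E_{i+1,i}(A'')\}.$$

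The group $\Gamma_i$ has 12 coordinates and contains $B_{i+1}$ and $B_{i+2}$. Matrices over $S[t]$ are reduced modulo $f$ when they multiply matrices over $S_f$. Put

$$Z=G\times\Gamma_0(F)\times\Gamma_1(F)\times\Gamma_2(F),\qquad\ell=|G|Q^{36}.$$

For each of the $Q+1$ one-dimensional subspaces $W\subset F^2$ fix a $2\times2$ matrix $J_W$ with kernel and image $W$. Since $J_W^2=0$,

$$H_W=\Big\{1+t\sum_iE_{i,i+1}(s_iJ_W):s\in F^3\Big\}$$

is an abelian group isomorphic to $F^3$. We also regard it as a subgroup of $G$.

To define $V$, choose $g\in G$, $W$ and $s\in F^3$ independently and uniformly. Independently, choose $\mu_i(x)\in\Gamma_i(F[x])$, $i\in\mathbb Z/3$, whose 36 coordinates are independent uniform polynomials of degree at most 1. Put

$$b_i(x)=1+tE_{i,i+1}(s_ix\,\sigma^i(J_W)).$$

For $x\in F$ define

$$u(x)=\prod_j\sigma^{-j}(b_j(x))\in H_W,\qquad\nu_i(x)=\sigma^i(u(x))^{-1}b_i(x)\mu_i(x).\tag{2}$$

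The three factors of $\sigma^i(u(x))$ commute. One is $b_i(x)$, and the others lie in $B_{i+1}$ and $B_{i+2}$. Hence $\nu_i(x)\in\Gamma_i(F)$. The list $V$ consists of the points

$$z(x)=(gu(x),\nu_0(x),\nu_1(x),\nu_2(x)),\qquad x\in F.$$

Let $\mathcal C$ consist of all $a:Z\to F$ such that, for every choice of $(g,W,s,\mu)$, the map $x\mapsto a(z(x))$ is given by a polynomial of degree less than $\Delta$. Then (c) holds by definition.

LEMMA 4. *The list $V$ satisfies* (a) *and* (b) *with $\lambda=25Q^{-1/2}$.*

LEMMA 5. *Every function $G\times\{(1,1,1)\}\to F$ extends to an element of $\mathcal C$. Hence $\dim\mathcal C\ge|G|$.*

Property (d) follows by the expander argument of Sipser and Spielman (1996). Let the support of $a\in\mathcal C$ have density $p>0$, and let $\hat p$ be the fraction of $x\in F$ with $a(z(x))\ne0$. Either $\hat p=0$ or $\hat p\ge1-\Delta/Q$. By Lemma 4,

$$(1-\Delta/Q)p\le E\hat p^2\le p^2+\lambda p,$$

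so $p\ge1-\Delta/Q-\lambda\ge\frac12$.

Finally, $Q^{35\kappa}/2\le|G|\le Q^{35\kappa}$. Take the least $\kappa$ prime to 3 with $Q^{35\kappa}>2n\Delta$. Then $\dim\mathcal C>n\Delta$. Admissible values of $\kappa$ are at most 2 apart, so $\ell\le2n\Delta Q^{106}\le q^{321}n$. □

We turn to upper bounds. Part (i) of the next theorem concerns the range in which tournaments such as that of Peng, Prasadan and Neykov work, and is included because one proof gives both parts. Part (ii) allows $nN_n$, which plays the role of the entropy, to be nearly $n^2$ rather than $n$.

THEOREM 6. *Let $\Theta\subset\mathbb R^d$ be bounded and star-shaped, and let $0<\beta\le1$. Write $N=N_n(\Theta)$ and $\gamma=nN/d\le1$.*

(i) *If $N\le\gamma^\beta$, then $R_n(\Theta)\le C_\beta N$.*

(ii) *If $N\le n\gamma^\beta$, then $R_n(\Theta)\le C_\beta(Nd/n)^{1/2}$.*

*With $\beta=1$, the first hypothesis holds whenever $n\ge d$, and the second whenever $n\ge\sqrt d$.*

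PROOF. Take the center of $\Theta$ as origin and put $k=nN$. We have $uN_u(\Theta)=N_1(\sqrt u\,\Theta)$, and the sets $\sqrt u\,\Theta$ increase with $u$. Hence

$$N_u\le k/u,\qquad0<u\le n.\tag{3}$$

The two-point bound on the segment $[0,\vartheta]$ gives $N\ge c_0\min(|\vartheta|^2,1/n)$ for all $\vartheta\in\Theta$, with $c_0$ absolute. If $k<c_0$, the estimate 0 therefore has risk at most $N/c_0$. Otherwise put $T=(d/k)^{1/2}$, and note that $R_n\le d/n=T^2N$. Since $N\le(Nd/n)^{1/2}$, in both parts we may assume that $k\ge c_0$ and that $T$ exceeds a large constant depending on $\beta$.

Let $r_m$ be the minimax risk for $m$ observations over the laws on $\mathbb Z^d$ with mean in $\Theta$ and covariance at most $2I$. Independent unbiased rounding of the coordinates adds at most $I/4$ to the covariance. Hence $R_m\le r_m\le2d/m$. The following recursion is proved in the Appendix.

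LEMMA 7. *Let $m\ge1$, $0<\tau\le n$ and $L=k(1+\log^+(\tau r_m/k))$. Then*

$$r_{7m}\le\frac{2k}\tau+C\min\Big\{\sqrt{\frac Lm}\,(\sqrt{r_m}+r_m),\ \frac{\sqrt L}m\,(\sqrt d+r_m)\Big\}.$$

For $m\le n$, take $\tau=m$ and $h_m=\sqrt{k/m}$ in case (i). Take $\tau=m/T$ and $h_m=\sqrt k/m$ in case (ii). In both cases $x_m=\tau r_m/k$ satisfies

$$x_m\le2T^2,\qquad x_{7m}\le C(1+\log^+x_m)^{1/2}(1+\sqrt{x_m}+h_mx_m).\tag{4}$$

The hypothesis says that $h_n\le T^{-\beta}$, which implies $n\ge\sqrt{c_0}\,T^\beta$.

Let $j=\lfloor(\beta/2)\log_7T\rfloor$, so that $7^j\le n$, and put $m_i=7^i\lfloor n/7^j\rfloor$ for $0\le i\le j$. Then $n/2\le m_j\le n$ and $h_{m_i}\le2T^{-\beta/2}$. Put $\eta=7^{-8/\beta}$. For large $T$ we have $\eta^j\le T^{-2}$, and (4) gives

$$x_{m_{i+1}}\le A_\beta+\eta x_{m_i},$$

with $A_\beta$ depending only on $\beta$. Indeed, the coefficient of $x_{m_i}$ in the last term of (4) tends to zero as $T\to\infty$, and the other terms are sublinear in $x_{m_i}$. Thus $x_{m_j}\le2A_\beta+2$. Both assertions follow from $R_n\le r_{m_j}$. □

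PROOF OF THEOREM 1. Since $\Lambda\ge1$, for the lower bound we may assume $D\ge128^{321}$. Let $q$ be the largest power of 2 with $q^{321}\le D$. Theorem 3 and Proposition 2 give a symmetric polytope with

$$R_n/N_n\ge c(\lambda\Delta\log Q)^{-1/2}\ge cq^{1/4}(\log q)^{-1/2}\ge cD^{1/1300}.\tag{5}$$

For $n\ge d$ the upper bound is Theorem 6(i) with $\beta=1$. Let $n<d$. If $N\le D^{-\varepsilon}$, then Theorem 6(i) applies with $\beta=\varepsilon/(1+\varepsilon)$. Otherwise $R_n/N\le D/N\le D^{1+\varepsilon}$. In the latter case, if also $n\ge\sqrt d$, Theorem 6(ii) gives $R_n/N\le C(D/N)^{1/2}\le CD^{(1+\varepsilon)/2}$. □

COROLLARY 8. *If $d/n$ exceeds an absolute constant, there is a norm on $\mathbb R^d$ with the following property. For every estimate $\delta$ there are $\vartheta\in\mathbb R^d$ and $K\in\mathbf K$ such that, with probability at least $\frac12$,*

$$\|\delta-\vartheta\|\ge c(d/n)^{1/1300}\,E\|\xi\|/\sqrt n,\qquad\xi\sim N(0,I).$$

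PROOF. With the system used in (5), let $\|v\|$ be the larger of $|v|/\sqrt d$ and $\max_{\vartheta\in\Theta_0}\langle v,\vartheta\rangle/\rho$. Then $E\|\xi\|\le C(n\Delta\log Q)^{1/2}$. By (1), the two indistinguishable means are at least $\rho/2$ apart in this norm. So the error is at least $\rho/4$ with Bayes probability at least $\frac12$, and the computation in (5) applies. □

We end with some comments on what can be improved. Neither the exponent $\frac12$ in Theorem 6(ii) nor the power of $n$ in its hypothesis can be increased, if the statement is to hold for every $\beta$.

COUNTEREXAMPLE. Fix integers $1\le r<m$, on which the constants may depend. Let $j\to\infty$ through powers of 2, and put $Q=j^2$, $Z=F^m$ and $d=Q^m$. Let $\mathcal C$ consist of the polynomials of degree at most $j$, and let $V$ be a uniformly random affine map $F^r\to F^m$. Its values are pairwise independent. With the Schwartz–Zippel lemma, this gives a system with $\lambda=Q^{-r}$ and $\Delta=\binom{j+r}r$. Take the largest $n$ with $n\Delta<\binom{j+m}m$. For the star hull of Proposition 2,

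$$n\asymp j^{m-r},\qquad d/n\asymp j^{m+r},\qquad R_n\ge j^{2r}/4,\qquad N\le Cj^r\log j.$$

Let $\frac12<s\le1$ and $1-s<r/m<\frac12$. The hypothesis of (ii) then holds for small $\beta$, but $R_n/(N^s(d/n)^{1-s})\to\infty$. If instead $r/m$ is slightly above $\frac12$, the conclusion of (ii) fails, although $N\le n^{1+\varepsilon}\gamma^\beta$ for a prescribed $\varepsilon>0$ and small $\beta$.

REMARK. We have not determined the true exponent in Theorem 1, and we have not tried to optimize $1/1300$. The unfavorable errors have dependent coordinates, vary with $\vartheta$ as the definition of $R_n$ allows, and have no uniformly bounded moment beyond the second. The lower bound says nothing about a known error distribution or about classes with bounded fourth moments. The estimates of Theorem 6 come from a minimax argument and are not explicit.

## APPENDIX

PROOF OF LEMMA 4. We use angles between fixed subspaces, as in Dymara and Januszkiewicz (2002) and Ershov and Jaikin-Zapirain (2010). Let $G$ act by right translation on the functions on $G$ with mean zero. Let $P_W$ be the orthogonal projection onto the $H_W$-invariant ones, and put $\eta=Q^{-1/2}\le\frac18$. We claim that

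$$\|P_WP_{W'}\|\le24\eta,\qquad W\ne W'.\tag{A.1}$$

Choose nonzero $v_0\in W$ and $v_1\in W'$. Take the basis of $F^6$ whose $k$th vector, $k\in\mathbb Z/6$, is $v_{k\bmod2}$ placed in block $k\bmod3$. Write $e_{kl}(\cdot)$ for the elementary matrices in this basis, and put $A_k=\{e_{k,k+1}(st):s\in F\}$. Then $H_W=A_0A_2A_4$ and $H_{W'}=A_1A_3A_5$.

The groups $A_k$ generate $G$. To see this, use $[e_{kl}(x),e_{lm}(y)]=e_{km}(xy)$ for distinct indices. By induction we obtain $e_{k,k+j}(st^j)$ for every $j\ge1$ not divisible by 6: split $j$ as $1+(j-1)$, or as $2+(j-2)$ when $j\equiv1\pmod6$. Now $t^6$ has multiplicative order at least $(q^\kappa-1)/3$, so it lies in no proper subfield of $\mathbb F_{q^\kappa}$. Hence $F[t^6]=F_f$, and we obtain all elementary matrices.

Let $\pi_k$ project onto the $A_k$-invariant functions, and put $p_k=1-\pi_k$. Nonadjacent projections commute. For an adjacent pair, decompose the space under $\{e_{k,k+2}(st^2):s\in F\}$, which is central in the group generated by $A_k$ and $A_{k+1}$. Where this center acts trivially, $\pi_k$ and $\pi_{k+1}$ commute. Where it acts by a nontrivial character $\chi$, conjugation by $e_{k,k+1}(st)$ shows that

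$$\pi_ke_{k+1,k+2}(yt)\pi_k=\chi(sy)\,\pi_ke_{k+1,k+2}(yt)\pi_k\qquad\text{for all }s\in F.$$

So this operator vanishes for $y\ne0$. Averaging over $y$ gives $\pi_k\pi_{k+1}\pi_k=\pi_k/Q$. On such a component, therefore, $\|\pi_k\pi_{k+1}\|\le\eta$ and $p_k+p_{k+1}\ge1-\eta$.

On the whole space it follows that $\|\pi_k\pi_{k+1}-\pi_{k+1}\pi_k\|\le2\eta$, and that the nonzero eigenvalues of $p_k+p_{k+1}$ are at least $1-\eta$. The latter means

$$p_kp_{k+1}+p_{k+1}p_k\ge-\eta(p_k+p_{k+1}).$$

Thus $\mathcal L=\sum_kp_k$ satisfies $\mathcal L^2\ge(1-2\eta)\mathcal L$. Since the $A_k$ generate $G$, $\mathcal L$ has no kernel, and so $\mathcal L\ge\frac34$.

Let $b=\|P_WP_{W'}\|$, and suppose $b>0$. Choose a unit vector $\phi$ with $P_W\phi=\phi$ and $P_WP_{W'}\phi=b^2\phi$. Since $\mathcal L\le3(1-P_W)+3(1-P_{W'})$, we have $1-b^2\ge\frac14$. There are six adjacent pairs, so the commutator of $P_W=\pi_0\pi_2\pi_4$ and $P_{W'}=\pi_1\pi_3\pi_5$ has norm at most $12\eta$. Its value at $\phi$ has norm $b(1-b^2)^{1/2}$. This proves (A.1).

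The norm of $\sum_WP_W$ equals that of the block operator $(P_WP_{W'})_{W,W'}$, which is at most $1+24\eta Q$. The average $\bar P$ of the $P_W$ therefore has norm at most $Q^{-1}+24\eta$.

Now let $x\ne x'$. Given $(g,W,s)$, the triples $\mu(x)$ and $\mu(x')$ are independent and uniform. By (2), so are $\nu(x)$ and $\nu(x')$. Moreover $gu(x)$ is uniform on $G$ and independent of $(W,s)$, while $u(x)^{-1}u(x')$ is uniform on $H_W$ given $W$. This gives (a). If $\psi$ has mean zero and $\bar\psi$ is its average over the last three coordinates of $Z$, it also gives

$$E\psi(z(x))\psi(z(x'))=\langle\bar\psi,\bar P\bar\psi\rangle,$$

with the inner product taken under the uniform probability on $G$. Including the terms $x=x'$, we obtain (b) with constant $2Q^{-1}+24\eta\le25\eta$. □

PROOF OF LEMMA 5. We place the points of $Z$, and the lists, on the solution set of a system of Frobenius equations. We interpolate by a polynomial of uncontrolled degree, and then lower the degree by taking square roots. The model for using such a tower of equations is the work of Tsfasman, Vlăduţ and Zink (1982) on modular curves. The square root operation is the Cartier operator, whose contraction of degrees is familiar from Christol (1979); compare the use of Frobenius to produce sections in Keeler (2008). No result of these papers is needed.

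*Step 1: The equations.* Reading off block $(i+2,i)$ is a homomorphism $\Gamma_{i+1}\to B_{i+2}$. It is the identity on $B_{i+2}=\Gamma_{i+1}\cap\Gamma_i$. So every element of $\Gamma_{i+1}(S)\Gamma_i(S)$ is uniquely an element of the kernel, which has 8 coordinates, times an element of $\Gamma_i(S)$, which has 12. This gives a bijection

$$y\mapsto(M_0(y),M_1(y),M_2(y))\quad\text{from }S^{60}\text{ onto }\prod_i\Gamma_{i+1}(S)\Gamma_i(S).$$

We have $M_i(0)=1$, and the entries of $M_i(y)^{\pm1}$ have degree at most 4 in $y$.

A *solution over $S$* is a vector $y\in S^{60}$, together with three $6\times6$ matrices $h_i$ over $S_f$, such that

$$\sigma(h_i)=h_{i+1}M_i(y),\qquad i\in\mathbb Z/3.\tag{A.2}$$

Its coordinates are the $y_j$ and the coefficients of $1,t,\dots,t^{\kappa-1}$ in the entries of the $h_i$. Below, $\varphi$ denotes a polynomial over $F$ in these coordinates.

A point $z=(g,\nu_0,\nu_1,\nu_2)\in Z$ determines a solution over $F$ by

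$$h_i=\sigma^i(g)\nu_i,\qquad M_i(y)=\nu_{i+1}^{-1}\sigma(\nu_i).$$

Thus every $\varphi$ defines a function on $Z$. The point $(g,1,1,1)$ has $y=0$ and $h_0=g$. So any function on these points is the restriction of some $\varphi$.

*Step 2: The lists are curves of solutions.* Fix $(g,W,s,\mu)$. Over $S=F[x]$ put $h_i(x)=\sigma^i(g)b_i(x)\mu_i(x)$. The matrices $\sigma(b_i)$ and $b_{i+1}$ commute, because their off-diagonal blocks are multiples of the same square-zero matrix $\sigma^{i+1}(J_W)$. Hence $\sigma(h_i)=h_{i+1}M_i$, where

$$M_i=\mu_{i+1}^{-1}b_{i+1}^{-1}\sigma(b_i)\sigma(\mu_i)=\big[\mu_{i+1}^{-1}\sigma(b_i)\big]\big[b_{i+1}^{-1}\sigma(\mu_i)\big].\tag{A.3}$$

The brackets lie in $\Gamma_{i+1}(F[x])$ and $\Gamma_i(F[x])$, respectively. So $M_i=M_i(y(x))$ for a unique $y(x)\in F[x]^{60}$.

In each factor of (A.3), the coefficient of $t^j$ has degree at most $jq$ in $x$. This property is preserved by products, by inversion of unipotent matrices and by the homomorphism of Step 1. Therefore the coordinates of $y(x)$ have degree at most $2q$.

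For $x\in F$, (2) gives $\sigma^i(gu(x))\nu_i(x)=h_i(x)$. It also shows that $\nu_{i+1}(x)^{-1}\sigma(\nu_i(x))$ equals the value of (A.3) at $x$, as a matrix over $F[t]$. So $(y(x),h(x))$ specializes to the solution determined by $z(x)$. In particular, $\varphi$ defines an element of $\mathcal C$ if $\varphi(y(x),h(x))$ has degree less than $\Delta$ for every $(g,W,s,\mu)$.

*Step 3: A deformation with bounds independent of $\kappa$.* Let $S=F[x][[\epsilon_1,\dots,\epsilon_{60}]]$. Give the monomial $x^j\epsilon^\alpha$ the weight $j-32q|\alpha|$. The weight of a series is the supremum of the weights of its monomials. The weight of a matrix over $S_f$ is the largest weight of a coordinate. For elements of finite weight,

$$\operatorname{wt}(v+v')\le\max(\operatorname{wt}v,\operatorname{wt}v'),\qquad\operatorname{wt}(vv')\le\operatorname{wt}v+\operatorname{wt}v'.$$

These inequalities hold for matrices too, since $f$ has coefficients in $F$. Squaring in $S$ exactly doubles the weight, and $\sigma$ multiplies it by $q$.

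Put $\tilde y=y(x)+\epsilon$ and $\tilde M_i=M_i(\tilde y)$. Consider the equations

$$\omega_{i+1}=(M_i\tilde M_i^{-1}-1)+M_i\sigma(\omega_i)\tilde M_i^{-1},\qquad i\in\mathbb Z/3.\tag{A.4}$$

The first term has degree at most $16q$ in $x$ and vanishes at $\epsilon=0$, so its weight is at most $-16q$. If $\operatorname{wt}\omega_i\le-16q$, the second term has weight at most $16q-16q^2\le-16q$. Iteration from $\omega=0$ converges $\epsilon$-adically, because $\sigma$ multiplies the order of vanishing at $\epsilon=0$ by $q$. Thus (A.4) has a solution that vanishes at $\epsilon=0$ and has weight at most $-16q$.

Put $\tilde h_i=h_i(x)(1+\omega_i)$. By (A.4),

$$\sigma(\tilde h_i)=h_{i+1}M_i(1+\sigma(\omega_i))=\tilde h_{i+1}\tilde M_i.$$

So $(\tilde y,\tilde h)$ is a solution over $S$. Its coordinates have finite weight, and it reduces to $(y(x),h(x))$ at $\epsilon=0$.

Let $w(\varphi)$ be the maximum of $\operatorname{wt}\varphi(\tilde y,\tilde h)$ over the finitely many choices of $(g,W,s,\mu)$. Then $w(\varphi)<\infty$, and every $\varphi(y(x),h(x))$ has degree at most $w(\varphi)$.

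*Step 4: Square roots.* By (A.2), $h_{i+1}=\sigma(h_i)M_i(y)^{-1}$. Substituting this in $\varphi$ gives a polynomial in $y$ and in the $q$th powers of the other coordinates. Since $F$ is perfect of characteristic 2, there are polynomials $\varphi_\alpha$ such that

$$\varphi=\sum_{\alpha\in\{0,1\}^{60}}y^\alpha\varphi_\alpha^2\tag{A.5}$$

on all solutions over all $F$-algebras. Put $\Psi\varphi=\varphi_0$. On solutions with $y=0$ we have $(\Psi\varphi)^2=\varphi$.

Evaluate (A.5) at $(\tilde y,\tilde h)$, multiply by $\tilde y_1\cdots\tilde y_{60}$, and differentiate once in each $\epsilon_j$. Derivatives of squares vanish, so only the term $\alpha=0$ survives:

$$(\Psi\varphi)(\tilde y,\tilde h)^2=\frac{\partial^{60}}{\partial\epsilon_1\cdots\partial\epsilon_{60}}\big[\tilde y_1\cdots\tilde y_{60}\,\varphi(\tilde y,\tilde h)\big].$$

Each factor $\tilde y_j$ adds at most $2q$ to the weight, and each derivative adds at most $32q$. Hence

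$$2w(\Psi\varphi)\le w(\varphi)+2040q.$$

For all large $j$, therefore, $w(\Psi^j\varphi)<2048q=\Delta$, and $\Psi^j\varphi$ defines an element of $\mathcal C$. Take $j$ to be a multiple of $\log_2Q$. Raising to the power $2^j$ is then the identity on $F$, so $\Psi^j\varphi=\varphi$ at every point $(g,1,1,1)$. □

PROOF OF LEMMA 7. Write $r=r_m$. Estimates may be taken with values in the closed convex hull of $\Theta$. Since the sample space is countable, they form a compact convex set in the product topology, on which each risk is convex and continuous. By the minimax theorem [Fan (1953)], minimax estimates exist, and $r_{7m}$ is the supremum of the Bayes risks of finitely supported priors.

Fix such a prior. Let $P$ be drawn from it, let $\vartheta$ be the mean of $P$, and let $Y_1,Y_2,\dots$ be independent draws from $P$. Write $\mathbf Y_t=(Y_1,\dots,Y_t)$.

*A pilot estimate.* We use the median device of Nemirovsky and Yudin (1983). Apply a minimax estimate to each of five blocks of $m$ observations. Among the five results, let $\tilde\vartheta$ be the center of the smallest ball that contains three of them. If three are within $x$ of $\vartheta$, then $|\tilde\vartheta-\vartheta|\le3x$. Hence $\Pr(|\tilde\vartheta-\vartheta|>3x)\le10(r/x^2)^3$, and

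$$E|\tilde\vartheta-\vartheta|^4\le Cr^2.\tag{A.6}$$

*Two uses of the chain rule.* Introduce $U=\vartheta+\xi/\sqrt\tau$, with $\xi$ standard normal and independent of everything else. The identity of Guo, Shamai and Verdú (2005), applied conditionally, states that

$$I(U;\vartheta\mid\mathbf Y_{5m})=\tfrac12\int_0^\tau E\big|\vartheta-E(\vartheta\mid\vartheta+\xi/\sqrt u,\mathbf Y_{5m})\big|^2\,du.$$

By (3) the integrand is at most $\min(r,k/u)$, so this information is at most $L$. We now select times of small conditional information, as in Montanari (2008). By data processing and the chain rule, some $s\in[5m,6m)$ satisfies

$$I(U;Y_{s+1}\mid\mathbf Y_s)\le L/m.$$

Using fresh randomness, draw $P'$ from the posterior of $P$ given $(U,\mathbf Y_s)$. Let $\vartheta'$ be its mean, and draw $Y'$ from $P'$. By (3) and data processing,

$$E|\vartheta-\vartheta'|^2\le2k/\tau,\qquad I(\vartheta';Y_{s+1}\mid\mathbf Y_s)\le L/m.\tag{A.7}$$

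The triple $(U,\mathbf Y_s,Y')$ has the law of $(U,\mathbf Y_s,Y_{s+1})$. Therefore

$$I(Y';Y_{s+1},\dots,Y_{s+m}\mid\mathbf Y_s)\le I(Y';U\mid\mathbf Y_s)\le L/m.$$

A second use of the chain rule gives $s'\in[s,s+m)$ with

$$I(Y';Y_{s'+1}\mid\mathbf Y_{s'})\le L/m^2.\tag{A.8}$$

*From information to risk.* Let $(\zeta,t)$ be either $(\vartheta',s)$ or $(Y',s')$. Put

$$\hat\vartheta=E(\vartheta\mid\mathbf Y_t),\qquad v=\vartheta-\hat\vartheta,\qquad v'=\vartheta'-\hat\vartheta,\qquad\Phi=\langle\zeta-\hat\vartheta,Y_{t+1}-\hat\vartheta\rangle.$$

Since $t<7m$, the Bayes risk for $7m$ observations is at most $E|v|^2$. By (A.7),

$$E\Phi=E\langle v',v\rangle\ge\tfrac12E|v|^2-\tfrac12E|\vartheta-\vartheta'|^2\ge\tfrac12E|v|^2-k/\tau.\tag{A.9}$$

Take two copies of the whole system that are conditionally independent given $\mathbf Y_t$. Let $E_0$ denote expectation when $(P',\zeta)$ comes from one copy and $(P,Y_{t+1})$ from the other. Then $E_0\Phi=0$.

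The pilot is a function of $\mathbf Y_s$, and $(\vartheta',\mathbf Y_s)$ has the law of $(\vartheta,\mathbf Y_s)$. So (A.6) and Jensen's inequality bound $E|v|^4$ and $E|v'|^4$ by $Cr^2$. Under both $E$ and $E_0$, given $(P,P',\mathbf Y_t)$, the vectors $Y_{t+1}-\vartheta$ and $\zeta-\vartheta'$ are independent and centered, with covariances at most $2I$. The second vector is zero when $\zeta=\vartheta'$. Expanding $\Phi^2$ therefore gives

$$E\Phi^2+E_0\Phi^2\le\begin{cases}C(r^2+r),&\zeta=\vartheta',\\ C(r^2+r+d),&\zeta=Y'.\end{cases}\tag{A.10}$$

Let $p$ and $p_0$ be the two probability functions of $(\mathbf Y_t,\zeta,Y_{t+1})$. Then $\sum(\sqrt p-\sqrt{p_0})^2$ is at most their Kullback–Leibler divergence, which is $I(\zeta;Y_{t+1}\mid\mathbf Y_t)$. Factoring $p-p_0$ and using Cauchy–Schwarz,

$$(E\Phi-E_0\Phi)^2\le2I(\zeta;Y_{t+1}\mid\mathbf Y_t)\,(E\Phi^2+E_0\Phi^2).$$

Combine this with (A.9) and (A.10). The first bound of the lemma follows from (A.7), and the second from (A.8). □
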